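# Fewer Observations than Variables: Minimax Rates for Natural Effects in Gaussian Latent Mediation Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent mediation models link $I$ exposures to $J$ manifest variables through $K$ latent mediators. The LaMe framework of Poux-Médard et al. (2026) fits such a model with unrestricted noise covariances. However, its likelihood is unbounded unless the sample size $N$ exceeds $I+J$. We determine how far this limit can be moved. We consider Gaussian systems with a fixed number $K$ of exactly recoverable mediators, under scale and overlap conditions. Whenever $N>\max(I,J)$, we estimate the natural direct and indirect effects of a given exposure with root mean squared error at most of order
$$
\psi=\frac1{\sqrt{N-I}}\left\{\frac{N^2}{(N-I)(N-J)}\right\}^{K}.
$$
No sparsity, factor strength or bound on condition numbers is required. When $I$ and $J$ are both at least a fixed fraction of $N$, we prove that $\min(1,\psi)$ is the minimax rate. In this regime, root-$N$ estimation is possible exactly when $\max(I,J)/N$ stays bounded below one. For $I=J$, uniform consistency is possible exactly when $N-J\gg N^{4K/(4K+1)}$. Without mediator overlap, the minimax error is bounded away from zero as soon as $I+J\ge N+3$, even with a single mediator.

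**Keywords:** alternating projections; information bottleneck; latent mediators; mediation analysis; minimax lower bound

## 1. Introduction

Mediation studies increasingly record many exposures, confounders and molecular measurements on the same participants. Latent mediation models describe these data by letting a few unobserved mediators carry the dependence between the measurements and the rest of the system (Albert et al., 2016; Derkach et al., 2019). Poux-Médard et al. (2026) recently proposed LaMe, a version with multivariate exposures and unrestricted noise covariances. They identify the natural effects under an exact recoverability assumption. They also show by simulation that a small latent dimension, which they call an information bottleneck, can improve on least squares.

However, how much the bottleneck can help has not been quantified. Unpenalized LaMe has the same sample size limit as least squares: it needs more observations than exposures and manifest variables combined. This limit could be intrinsic, because the bottleneck leaves two large covariance matrices and all the direct effects unrestricted.

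We make three contributions, all for the Gaussian model with fixed $K$ and the effects of one prespecified exposure.

First, we show that the limit is not intrinsic. Under exact recoverability and overlap, the requirement $N>I+J$ can be replaced with $N>\max(I,J)$ (Proposition 1). For instance, both effects are root-$N$ estimable when $I=J=0.9N$.

Second, we prove a matching lower bound when $I$ and $J$ are at least proportional to $N$ (Proposition 2). The bounds agree up to constants, with no logarithmic gap. Each additional mediator multiplies the minimax rate by $N^2/\{(N-I)(N-J)\}$, until the error is of constant order.

Third, we construct an example showing that the improvement is lost if the exposures may predict the mediators arbitrarily well (Proposition 4).

## 2. Background

Let $X\in\mathbb R^{N\times I}$, $M\in\mathbb R^{N\times J}$ and $Y\in\mathbb R^N$ contain the exposures, the manifest variables and the outcome. Rows are independent copies of a centered Gaussian vector, and $\operatorname{Var}$ of a data matrix refers to one row. Observed confounders count as exposures, and several outcomes can be treated one at a time. We write $X=[X_1,X_-]$, where $X_1$ is the exposure of interest, and
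$$
W=[X_1,Y],\qquad n=N-I,\qquad d=N-J,\qquad \psi=n^{-1/2}\Big(\frac{N^2}{nd}\Big)^K .
$$
We set $\psi=\infty$ if $\max(I,J)\ge N$. The identity matrix is $\mathrm{Id}$, and $P_Z$ is the orthogonal projection onto the column space $\operatorname{col}(Z)$.

### 2.1 Non-latent models

The classical estimate of the direct effect is the coefficient of $X_1$ in the regression of $Y$ on $[X,M]$. Such estimates remain useful with proportionally many regressors, provided these are fewer than the observations (Cattaneo et al., 2018). Lahiry et al. (2026) study inference in high-dimensional linear mediation models with observed mediators.

With more regressors than observations and no sparsity, results depend on what is known about the design. The root-$N$ estimators of Chen et al. (2024) use a known covariance, or else an invertible sample covariance. Kong and Valiant (2018) estimate the explained variance consistently when the covariance is unknown but well conditioned. Verzelen and Gassiat (2018) prove impossibility for an unknown covariance when the dimension is polynomially larger than $N$.

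### 2.2 Latent models

**Structural equations.** The LaMe model has latent mediators $S\in\mathbb R^{N\times K}$ and reads
$$
S=X\beta^{(xs)}+\varepsilon_s,\qquad M=S\beta^{(sm)}+\varepsilon_m,\qquad Y=X\beta^{(xy)}+S\beta^{(sy)}+\varepsilon_y. \tag{1}
$$
Here $X,\varepsilon_s,\varepsilon_m,\varepsilon_y$ are independent and Gaussian. We take $\operatorname{Var}(X)$, $\operatorname{Var}(S)$ and $\operatorname{Var}(M)$ to be nonsingular.

**Natural effects.** The targets are
$$
\mathrm{NDE}=\beta^{(xy)}_1,\qquad \mathrm{NIE}=(\beta^{(xs)}\beta^{(sy)})_1 .
$$
Their causal interpretation requires sequential ignorability, whereas our results are purely statistical. With $\Omega=\operatorname{Var}(W\mid X_-,S)$ and $\Omega^0=\operatorname{Var}(W\mid X_-)$, partial regression gives
$$
\mathrm{NDE}=\Omega_{12}/\Omega_{11},\qquad \mathrm{TE}:=\mathrm{NDE}+\mathrm{NIE}=\Omega^0_{12}/\Omega^0_{11}. \tag{2}
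$$

**Stepwise approaches.** One can estimate the mediators first and then regress on them. Yadav et al. (2026) obtain root-$N$ inference in this way when the factors are pervasive and the noise covariances have bounded spectra. Neither property is part of model (1).

**Joint modeling.** When $N\le I+J$, the likelihood of (1) is unbounded. This is immediate if $[X,Y]$ or $M$ has dependent columns. Otherwise $[X,Y]\alpha=M\gamma\ne0$ for some $\alpha,\gamma$, which is the familiar degeneracy of sample canonical correlations (Song et al., 2016). Take $M\gamma$ as a mediator, and let the only dependence between the two blocks be a correlation $t$ between these two combinations. The likelihood then grows like $(1-t^2)^{-N/2}$ as $t\to1$.

The theory of finite-rank sample canonical correlations likewise takes the total dimension below $N$ (Bao et al., 2019; Bykhovskaya and Gorin, 2023). Du et al. (2026) go further for detection and recovery, with identity covariances within blocks. To our knowledge, neither of the bounds below was known for unrestricted covariances.

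## 3. Methods

### 3.1 Assumptions

Fix $K\ge1$ and $\kappa\in(0,1)$. Let $\mathcal P$ be the class of laws (1) that satisfy the following conditions.

**Exact recoverability.** As in Poux-Médard et al. (2026), $S=M\beta^{(ms)}$ for some unknown matrix $\beta^{(ms)}$.

**Scale and exposure overlap.** $\operatorname{Var}(X_1)\le1$, $\operatorname{Var}(Y)\le1$ and $\operatorname{Var}(X_1\mid X_-)\ge\kappa$.

**Mediator overlap.** $\operatorname{Var}(S\mid X)\succeq\kappa\operatorname{Var}(S)$.

Mediator overlap says that the squared canonical correlations between $X$ and $S$ are at most $1-\kappa$. Thus $\operatorname{Var}(Xa\mid S)\ge\kappa\operatorname{Var}(Xa)$ for every $a$. It follows that $\Omega^0_{11}\ge\Omega_{11}\ge\kappa^2$, and that NDE and TE lie in $[-1/\kappa,1/\kappa]$.

For $\tau\in\{\mathrm{NDE},\mathrm{NIE}\}$, define the minimax error
$$
\mathcal R_\tau=\inf_{\hat\tau}\sup_{\mathcal P}\{\mathbb E(\hat\tau-\tau)^2\}^{1/2}.
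$$
Estimators may be randomized. By Jensen's inequality, averaging out the randomization cannot increase the error.

### 3.2 Estimator

We cannot adjust for $X_-$ and $M$ together, but we can adjust for either one. Alternating the two population adjustments converges to the joint adjustment. Because of the bottleneck, the error after $j$ rounds is a sum of only $K$ geometric sequences, so the first $2K+1$ terms determine the limit.

The extrapolation is in the tradition of Shanks (1955) and of moment fitting for finite mixtures (Wu and Yang, 2020). Using independent samples for the factors of a matrix product is an idea found in Kong and Valiant (2018). The first step below supplies such samples.

The estimator uses $K$ and $\kappa$. If $\min(n,d)<2K+1$, it returns zero. Otherwise let $p=\min(I-1,K+2)$.

**Residual directions.** Draw a uniform orthonormal $n$-frame in $\operatorname{col}(X_-)^\perp$. Multiply it on the right by the square root of an independent $\mathrm{Wishart}_n(N-p,\mathrm{Id})$ matrix, and call the result $G\in\mathbb R^{N\times n}$. Independently, build $H\in\mathbb R^{N\times d}$ in the same way from $\operatorname{col}(M)^\perp$ and a $\mathrm{Wishart}_d(N-K,\mathrm{Id})$ matrix.

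**Moments.** Form $2K+1$ disjoint groups of $\lfloor n/(2K+1)\rfloor$ columns of $G$. Let $\hat A_0,\dots,\hat A_{2K}$ be the averages of $gg^T$ over the columns $g$ in each group. Define $\hat B_1,\dots,\hat B_{2K}$ likewise from groups of $\lfloor d/(2K)\rfloor$ columns of $H$. Put
$$
\hat\mu_j=N^{-1}W^T\hat A_0\hat B_1\hat A_1\cdots\hat B_j\hat A_jW,\qquad 0\le j\le2K.
$$

**Extrapolation.** Choose $2\times2$ matrices $\hat\Omega,\hat Q_1,\dots,\hat Q_K$ and numbers $\hat x_k\in[0,1-\kappa/2]$ that minimize, to within $1/N$,
$$
\max_{0\le j\le 2K}\Big\|\hat\mu_j-\hat\Omega-\sum_{k=1}^K\hat x_k^{\,j}\hat Q_k\Big\|_F,\qquad 0^0:=1. \tag{3}
$$
Estimate NDE by $\hat\Omega_{12}/\max(\hat\Omega_{11},\kappa^2)$, clipped to $[-1/\kappa,1/\kappa]$. Estimate TE in the same way from $\hat\mu_0$, and NIE by the difference.

### 3.3 Error bound

**Proposition 1 (Upper bound).** *There is a constant $C=C(K,\kappa)$ such that, whenever $N>\max(I,J)$, the estimators of both natural effects satisfy*
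$$
\sup_{\mathcal P}\mathbb E(\hat\tau-\tau)^2\le C\min(1,\psi^2).
$$

*Proof.* The targets and the estimates are bounded, and $\psi\ge N^{-1/2}$. Also, $\psi$ is bounded below if $\min(n,d)<2K+1$. We may therefore assume that $N$ is large and that $\min(n,d)\ge2K+1$.

**Law of the residual directions.** Choose $p$ linearly independent combinations $F$ of the variables in $X_-$ whose span contains the $K+2$ coordinates of $\mathbb E[(W,S)\mid X_-]$. Complete them to a basis $[F,X_0]$ with $X_0$ uncorrelated with $F$. Then $X_0$ is independent of $(W,F,S)$.

By exact recoverability, $S$ can likewise be completed to a basis $[S,M_0]$ of the combinations of $M$, with $M_0$ uncorrelated with $S$. A combination $M\gamma$ that is uncorrelated with $S$ has $\beta^{(sm)}\gamma=0$, so it equals $\varepsilon_m\gamma$. Hence $X_0$, $M_0$ and $(W,F,S)$ are mutually independent.

Condition on $(W,F,S)$ and put $A=\mathrm{Id}-P_F$ and $B=\mathrm{Id}-P_S$. The laws of $X_0$ and $M_0$ are invariant under rotations of $\mathbb R^N$. The two frames are therefore independent, and uniform in $\operatorname{col}(F)^\perp$ and $\operatorname{col}(S)^\perp$. These spaces have dimensions $N-p$ and $N-K$. By the polar decomposition of a Gaussian matrix, all columns of $G$ and $H$ are independent, with laws $\mathcal N(0,A)$ and $\mathcal N(0,B)$ respectively. So $\hat\mu_j$ is conditionally unbiased for
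$$
\mu_j=N^{-1}W^TA(BA)^jW .
$$

**Variance of the moments.** Let $\hat\Pi$ be the average of $gg^T$ over $m\le N$ independent draws from $\mathcal N(0,\Pi)$, where $\Pi$ is an orthogonal projection. For symmetric $U$, the Gaussian fourth moment formula gives
$$
\mathbb E\,\hat\Pi U\hat\Pi=(1+1/m)\Pi U\Pi+\operatorname{tr}(\Pi U)\Pi/m .
$$
Let $v$ be an independent random vector with $|\mathbb Ev|\le1$ and $\|\operatorname{Cov}v\|_{op}=a$. Taking $U=\mathbb Evv^T$ yields
$$
\|\operatorname{Cov}(\hat\Pi v)\|_{op}+\frac1N\le a+\frac{(N+1)a+2}{m}+\frac1N\le\frac{3N}{m}\Big(a+\frac1N\Big),
$$
and $|\mathbb E\hat\Pi v|\le1$. Start from a normalized column of $W$ and apply this bound once per factor. Since $\mathbb E\|W\|_F^4\le CN^2$, we obtain
$$
\mathbb E\|\hat\mu_j-\mu_j\|_F^2\le\frac CN\Big(\frac Nn\Big)^{j+1}\Big(\frac Nd\Big)^j\le C\psi^2. \tag{4}
$$

**Geometric representation.** On $\operatorname{col}(F)^\perp$, the operator $ABA$ equals $\mathrm{Id}-AP_SA$. Its eigenspace for the eigenvalue one is $\operatorname{col}[F,S]^\perp$. Its other eigenvalues are $x_k=1-\lambda_k$, where $\lambda_1,\dots,\lambda_K$ are the eigenvalues of $(S^TS)^{-1}S^TAS$. Consequently, for some matrices $Q_k$,
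$$
\mu_j=\Omega_N+\sum_{k=1}^Kx_k^jQ_k,\qquad \Omega_N=N^{-1}W^T(\mathrm{Id}-P_{[F,S]})W. \tag{5}
$$
The matrix $S^TAS$ is Wishart with $N-p$ degrees of freedom and scale $\operatorname{Var}(S\mid X_-)\succeq\kappa\operatorname{Var}(S)$. By Chebyshev's inequality, all $x_k$ lie in $[0,1-\kappa/2]$ with probability at least $1-C/N$.

Moreover, $N\Omega_N\sim\mathrm{Wishart}_2(N-p-K,\Omega)$ and $N\mu_0\sim\mathrm{Wishart}_2(N-p,\Omega^0)$. Thus $\Omega_N$ and $\mu_0$ have mean squared errors at most $C/N$ for $\Omega$ and $\Omega^0$.

**Stability of the extrapolation.** On the event above, representation (5) is feasible in (3). The fitted moments therefore differ from the $\mu_j$ by at most $2\max_j\|\hat\mu_j-\mu_j\|_F+1/N$. Consider
$$
f(x)=\prod_{k=1}^K\frac{(x-x_k)(x-\hat x_k)}{(1-x_k)(1-\hat x_k)}=\sum_{j=0}^{2K}f_jx^j .
$$
This polynomial vanishes at every $x_k$ and $\hat x_k$, satisfies $f(1)=1$, and has $\sum_j|f_j|\le(4/\kappa)^{2K}$. Combining the true moments with weights $f_j$ gives $\Omega_N$, and combining the fitted moments gives $\hat\Omega$. Hence
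$$
\|\hat\Omega-\Omega_N\|_F\le(4/\kappa)^{2K}\Big(2\max_j\|\hat\mu_j-\mu_j\|_F+1/N\Big).
$$
The claim follows from (2), (4) and the lower bound $\kappa^2$ on the denominators. ∎

## 4. Results

### 4.1 Optimality

**Proposition 2 (Lower bound).** *Fix $K\ge1$, $\kappa\in(0,1)$ and $\epsilon\in(0,1/2]$. There are $c>0$ and $N_0$, depending only on these numbers, such that for $N\ge N_0$ and $\min(I,J)\ge\epsilon N$, both natural effects satisfy*
$$
\mathcal R_\tau\ge c\min(1,\psi).
$$

The proof builds a chain of $2K+1$ variables that alternates between exposures and mediators. Each variable is hidden along a random direction of its block. The last link of the chain changes the natural effects. Evidence about that link must pass through all the earlier ones, and each passage loses a factor $n/N$ or $d/N$.

*Proof.* **Dimensions.** The error $\mathcal R_\tau$ is nondecreasing in $I$ and $J$, because independent noise columns can be appended to the data. Replace $I$ and $J$ by their minima with $N-\lceil\sqrt N\rceil$. If either one changes, the new value of $\psi$ is bounded below by a constant. We may therefore assume that $n,d\ge\sqrt N$. Set $\ell=2K+1$ and
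$$
q_o=\min\Big(n,\Big\lfloor\frac{I-1}{K+1}\Big\rfloor\Big),\qquad s_o=I-1-(K+1)q_o,\qquad r_o=N-s_o,
$$
$$
q_e=\min\big(d,\lfloor J/K\rfloor\big),\qquad s_e=J-Kq_e,\qquad r_e=N-s_e .
$$
Then $q_o\asymp r_o\asymp n$ and $q_e\asymp r_e\asymp d$, with constants depending only on $K$ and $\epsilon$. For $1\le k\le\ell$, we write $q_k,r_k$ for the odd or even value according to the parity of $k$.

**A chain of mediators.** The parameters are $\delta\in[0,1]$, nonzero vectors $b_k\in\mathbb R^{q_k}$, and matrices $\Gamma_o,\Gamma_e$. Let $\eta>0$ be a small constant. Take independent standard Gaussian vectors $u_0,\dots,u_{2K},e_x,e_y\in\mathbb R^N$ and matrices $E_k\in\mathbb R^{N\times q_k}$, $Z_o\in\mathbb R^{N\times s_o}$, $Z_e\in\mathbb R^{N\times s_e}$. Define
$$
D_k=\frac{\eta}{\sqrt{q_k}}(u_{k-1}+u_k)b_k^T+E_k\quad(k\le2K),\qquad D_\ell=\frac{\delta}{\sqrt{q_\ell}}u_{2K}b_\ell^T+E_\ell .
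$$
Let $D_o$ and $D_e$ concatenate the odd and the even blocks. The observed data are
$$
X_1=\frac{u_0+e_x}{\sqrt2},\quad Y=\frac{u_0+e_y}{\sqrt2},\quad X_-=[Z_o,\;D_o+Z_o\Gamma_o],\quad M=[Z_e,\;D_e+Z_e\Gamma_e].
$$

Put $\zeta_k=D_kb_k/|b_k|$ and $S=[\zeta_2,\zeta_4,\dots,\zeta_{2K}]$. Then $S$ is a linear function of $M$, and $M$ is a linear function of $S$ and of noise independent of $(X,S,Y)$. Regressing $S$ on $X$, and $Y$ on $(X,S)$, gives model (1) with exact recoverability.

If $|b_k|^2\le4q_k$ for all $k$, then
$$
\operatorname{Var}(S\mid X)\succeq\mathrm{Id},\qquad \operatorname{Var}(S)\preceq(1+8\eta^2)\mathrm{Id},\qquad \operatorname{Var}(X_1\mid X_-)\ge1-2\eta^2 .
$$
For small $\eta$, the law therefore belongs to $\mathcal P$.

**Natural effects along the chain.** Let $t_k=\eta^2|b_k|^2/q_k$ for $k\le 2K$, and let $t_\ell=\delta^2|b_\ell|^2/q_\ell$. The variances $v_k=\operatorname{Var}(u_k\mid\zeta_{k+1},\dots,\zeta_\ell)$ satisfy
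$$
v_{2K}=\frac1{1+t_\ell},\qquad v_{k-1}=1-\frac{t_k}{1+t_k+t_kv_k},\qquad \mathrm{NDE}=\frac{v_0}{1+v_0}. \tag{6}
$$
The total effect depends only on $t_1$, because $\zeta_3,\zeta_5,\dots$ are independent of $(W,\zeta_1)$. Both natural effects are Lipschitz functions of $(t_k)$ on bounded sets.

Call the values of the effects at $|b_k|^2=q_k$ for all $k$ their nominal values. At these parameters, $\partial v_{k-1}/\partial v_k\ge\eta^4/9$. Changing $\delta$ to $\delta'$ thus moves each nominal natural effect by at least $c_\eta|\delta^2-\delta'^2|$, with $c_\eta>0$.

**Two indistinguishable priors.** Draw $b_k\sim\mathcal N(0,\mathrm{Id})$, and draw the entries of $\Gamma_o,\Gamma_e$ from $\mathcal N(0,\sigma^2)$, all independently. Put $P_o=\mathrm{Id}-P_{Z_o}$ and $P_e=\mathrm{Id}-P_{Z_e}$, and define $P_k$ by parity. By Web Appendix A, for large $\sigma$ the observed data can be simulated, without knowing $\delta$ and with arbitrarily small total variation error, from
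$$
(u_0,\;P_o,\;P_e,\;P_1D_1,\dots,P_\ell D_\ell). \tag{7}
$$
Web Appendix B proves that, for small enough constants $\eta$ and $c_1$, the laws of (7) under
$$
\delta=0\qquad\text{and}\qquad\delta^2=c_1\min(1,\psi)
$$
are within $0.1$ in total variation for large $N$. We fix $\sigma$ so that the two laws of the observed data are within $0.2$.

**Separation.** The nominal effects under the two priors differ by some $\Delta\ge c_\eta c_1\min(1,\psi)$. Under each prior, with probability at least $0.9$, the law lies in $\mathcal P$ and the effect is within $C(n^{-1/2}+d^{-1/2})$ of its nominal value.

Suppose first that $N^2/(nd)\ge C_0$. Then $\psi\sqrt n\ge C_0$ and $\psi\sqrt d\ge\sqrt{C_0}$. For large $C_0$ and $N$, the fluctuation above is less than $\Delta/4$. Given an estimator, test between the priors by choosing the nearer nominal value. The two error probabilities sum to at least $0.8$. As in the method of fuzzy hypotheses (Tsybakov, 2009), this gives
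$$
\sup_{\mathcal P}\Pr(|\hat\tau-\tau|\ge\Delta/4)\ge(0.8-0.2)/2 .
$$

Suppose instead that $N^2/(nd)<C_0$. Then $\psi\le CN^{-1/2}$. Fix $|b_k|^2=q_k$ and $\Gamma_o=\Gamma_e=0$, and compare $\delta=1$ with $\delta=1-c_2N^{-1/2}$. Only the law of $(W,\zeta_1,\dots,\zeta_\ell)$ changes. Its covariance has fixed dimension, is smooth in $\delta$, and is at least $\mathrm{Id}/2$. The Kullback–Leibler divergence between the two samples is thus at most $Cc_2^2$, while the effects differ by at least $c_\eta c_2N^{-1/2}$. The same test argument completes the proof. ∎

### 4.2 Sample size requirements

**Corollary 3 (Minimax rate and thresholds).** *Fix $K$, $\kappa$ and $\epsilon$, and let $N\to\infty$ with $\min(I,J)\ge\epsilon N$. Then $\mathcal R_\tau\asymp\min(1,\psi)$ for both natural effects. In particular:*

1. *$\mathcal R_\tau=O(N^{-1/2})$ if and only if $\limsup\max(I,J)/N<1$.*
2. *If $I=J$, then $\mathcal R_\tau\to0$ if and only if $(N-J)/N^{4K/(4K+1)}\to\infty$.*
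3. *If $\limsup I/N<1$, then $\mathcal R_\tau\to0$ if and only if $(N-J)/N^{1-1/(2K)}\to\infty$.*

*Proof.* Combine Propositions 1 and 2 with the identity $\sqrt N\psi=(N/n)^{K+1/2}(N/d)^K$. When $\max(I,J)\ge N$, the upper bound follows from the boundedness of the targets. ∎

The boundary $I+J=N$ does not appear in the rate. For example, take $I=J=N-\lceil N^{0.85}\rceil$, so that there are almost twice as many variables as observations. The natural effects can then be estimated uniformly consistently with one mediator, but not with two.

### 4.3 Necessity of mediator overlap

**Proposition 4 (No improvement without overlap).** *Let $K=1$, $\max(I,J)<N$ and $I+J\ge N+3$. If mediator overlap is removed from the definition of $\mathcal P$, then $\mathcal R_\tau\ge1/4$ for both natural effects. The same holds for $\max(I,J)\ge N$ when $I\ge2$ and $I+J\ge N+3$.*

*Proof.* Take independent standard Gaussian vectors $u,u',w,e_x,e_y\in\mathbb R^N$ and matrices $Z_o\in\mathbb R^{N\times(I-2)}$ and $Z_e\in\mathbb R^{N\times(J-1)}$. Let
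$$
X_1=\frac{u+e_x}{\sqrt2},\quad Y=\frac{u+e_y}{\sqrt2},\quad X_-=[Z_o,\;w+Z_o\Gamma_o],\quad M=[Z_e,\;S+Z_e\Gamma_e].
$$
Compare $S=w+tu$ with $S=w+tu'$, where $t>0$. Both laws satisfy the remaining assumptions. The pair $(\mathrm{NDE},\mathrm{NIE})$ equals $(0,1/2)$ under the first and $(1/2,0)$ under the second.

With diffuse priors on $\Gamma_o$ and $\Gamma_e$, Web Appendix A reduces the data to $(W,P_o,P_e,P_ow,P_eS)$. The ranges of $P_o$ and $P_e$ are independent uniform subspaces of dimensions $(N-I+2)_+$ and $(N-J+1)_+$. These dimensions sum to at most $N$, so the subspaces almost surely meet only at zero.

Given the projections, $(P_ow,P_ew)$ therefore has a Gaussian density on the product of the two ranges. Shifting it by $(0,tP_eu)$ or by $(0,tP_eu')$ has a vanishing effect in total variation as $t\to0$. Thus the two reduced laws have the same limit, while the effects stay $1/2$ apart. Choosing $t$ small and then the priors diffuse gives the bound. ∎

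The same bound holds for $I=1$ and $J\ge N+2$. In that case $P_e=0$, and the argument applies with $X_-$ omitted and $S=u$ or $S=u'$.

## 5. Conclusion

Under exact recoverability and overlap, a fixed information bottleneck lowers the sample size needed for the natural effects from $I+J$ to $\max(I,J)$, to first order. When both dimensions are at least proportional to $N$, no method can go further, and each mediator carries an explicit cost.

The lower bound is a worst-case statement. It uses badly conditioned covariances, which LaMe permits, so it does not rule out faster rates under pervasive factors or diagonal noise. The upper bound relies on Gaussianity. Its constant grows quickly with $K$, and we have not studied the estimator numerically. Open questions include the sharp rate when $\min(I,J)=o(N)$, growing $K$, and non-Gaussian noise.

## References

Albert, J. M., Geng, C. and Nelson, S. (2016). Causal mediation analysis with a latent mediator. *Biometrical Journal* 58, 535–548.

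Bao, Z., Hu, J., Pan, G. and Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. *Annals of Statistics* 47, 612–640.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* 10, 1028–1052.

Bykhovskaya, A. and Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. *Journal of the American Statistical Association* 113, 1350–1361.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

Derkach, A., Pfeiffer, R. M., Chen, T.-H. and Sampson, J. N. (2019). High dimensional mediation analysis with latent variables. *Biometrics* 75, 745–756.

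Du, H., Hu, H. and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. *Biometrika* 61, 383–385.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.

Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probability Theory and Related Fields* 173, 859–929.

Poux-Médard, G., Kamary, K., De Castro, Y. and Viallon, V. (2026). LaMe: a joint latent mediation framework for high-dimensional systems. arXiv:2611.18180.

Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. *Journal of Mathematics and Physics* 34, 1–42.

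Song, Y., Schreier, P. J., Ramírez, D. and Hasija, T. (2016). Canonical correlation analysis of high-dimensional data with very small sample support. arXiv:1604.02047.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.

Yadav, H., Bo, S., Ghassami, A. and Mukherjee, D. (2026). Causal mediation analysis with high-dimensional surrogates: identification, estimation and inference under latent factor models. arXiv:2611.03167.

## Web Appendix A. Masking by unrestricted covariances

This is the diffuse-prior reduction to error contrasts (Harville, 1974). Let $Z$ be a standard Gaussian matrix, independent of a random matrix $D$ and of any accompanying variables. Let $\Gamma$ be independent of all these, with independent $\mathcal N(0,\sigma^2)$ entries. With $P=\mathrm{Id}-P_Z$ and $Z^+$ the pseudoinverse,
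$$
D+Z\Gamma=PD+Z(Z^+D+\Gamma).
$$
Condition on everything except $\Gamma$. Replacing $Z^+D+\Gamma$ by $\Gamma$ changes the joint law by at most $\mathbb E\min(1,\|Z^+D\|_F/\sigma)$ in total variation. This tends to zero as $\sigma\to\infty$.

The matrix $[Z,PD+Z\Gamma]$ can be simulated from $(P,PD)$ by drawing $Z$ from its law given $P$ and drawing a fresh $\Gamma$. We apply this to the exposure block and the manifest block in turn. In Proposition 2, $W$ is simulated from $u_0$ by adding fresh noise.

## Web Appendix B. Indistinguishability of the last link

Constants $C$ in this appendix depend only on $K$ and $\epsilon$, and not on $\eta\le1$. Since $\mathbb E\operatorname{tr}(P_oP_e)=r_or_e/N$, Markov's inequality shows that, with probability at least $0.99$,
$$
\operatorname{tr}(P_oP_e)\le Cq_oq_e/N. \tag{B.1}
$$
We fix projections that satisfy (B.1), and all expectations below are conditional on them.

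### B.1 Concentration of the posterior

For $k\le2K$, define
$$
z_k=P_k(u_{k-1}+u_k),\qquad \Theta_k=\eta z_kb_k^T/\sqrt{q_k},\qquad T_k=P_kD_k=\Theta_k+P_kE_k .
$$
Put $z_\ell=P_\ell u_{2K}$. The law of $\mathcal D=(u_0,T_1,\dots,T_{2K})$ does not involve $\delta$. Given $\mathcal D$, the vector $\omega=(u_k,b_k)_{1\le k\le2K}$ has posterior $\pi\propto e^{-\Phi}$, where
$$
\Phi(\omega)=\tfrac12|\omega|^2+\tfrac12\sum_{k=1}^{2K}\|T_k-\Theta_k\|_F^2 .
$$
We write $\langle\cdot\rangle$ or a bar for posterior means.

We use the following standard fact (Bobkov and Ledoux, 2000). Suppose that a probability measure $\nu$ has density proportional to $e^{-\Phi}$ on a convex set on which $\nabla^2\Phi\succeq\mathrm{Id}/2$. Then $\operatorname{Var}_\nu f\le2\int|\nabla f|^2d\nu$. Moreover, every 1-Lipschitz $f$ with mean zero satisfies $\int e^{tf}d\nu\le e^{t^2}$ for all real $t$.

Consider the convex set
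$$
\mathcal C=\{\omega:\ |b_k|^2\le4q_k\ (k\le2K),\ \ |z_k|^2\le4r_k\ (k\le\ell)\}.
$$
Let $\mathcal G$ be the event that $\pi(\mathcal C)\ge1/2$ and $\|T_k\|_{op}\le C\sqrt{q_k}$ for all $k\le2K$.

Call a random quantity *negligible* if each of its moments decays faster than every power of $N$. Since $q_k\asymp r_k\ge\sqrt N$, Gaussian tail bounds show that $\pi(\mathcal C^c)$ and $1_{\mathcal G^c}$ are negligible. By Hölder's inequality, a negligible quantity stays negligible when multiplied by one with polynomially bounded moments. All posterior moments used below are of the latter kind.

On $\mathcal G$, and for $\omega\in\mathcal C$, the Hessian of $\frac12\|T_k-\Theta_k\|_F^2$ in $(z_k,b_k)$ has norm at most
$$
\eta\|T_k\|_{op}/\sqrt{q_k}+\eta^2(|z_k|+|b_k|)^2/q_k\le C\eta .
$$
Each $z_k$ is a $\sqrt2$-Lipschitz affine function of $\omega$. Hence $\nabla^2\Phi\succeq\mathrm{Id}/2$ on $\mathcal C$ for small $\eta$, and the fact above applies to $\pi_{\mathcal C}=\pi(\cdot\mid\mathcal C)$.

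To return to $\pi$, bound $\operatorname{Var}_\pi f$ on $\mathcal G$ by the second moment about the $\pi_{\mathcal C}$-mean, and split the integral over $\mathcal C$ and its complement. For each polynomial $f$ used below, this gives
$$
\operatorname{Var}_\pi f\le2\cdot1_{\mathcal G}\langle|\nabla f|^21_{\mathcal C}\rangle+\text{negligible}. \tag{B.2}
$$

### B.2 Decay of posterior means along the chain

We combine Gaussian integration by parts with the tower property, as is customary for low-rank matrix models (Lelarge and Miolane, 2019). For $k\le2K$, put
$$
h_k=\langle(T_k-\Theta_k)b_k\rangle/\sqrt{q_k},\qquad g_k=\langle(T_k-\Theta_k)^Tz_k\rangle/\sqrt{q_k},
$$
and set $h_\ell=h_{\ell+1}=0$. The identity $\langle\nabla\Phi\rangle=0$ reads
$$
\bar u_k=\eta(h_k+h_{k+1}),\qquad \bar b_k=\eta g_k\qquad(1\le k\le 2K). \tag{B.3}
$$

**One block.** Fix $k\le2K$ and drop the index. Let $R$ be either $ab^T/\sqrt q$, with $a$ a fixed unit vector in the range of $P_k$, or $za^T/\sqrt q$, with $a$ a fixed unit vector in $\mathbb R^q$. Put $\varphi=\operatorname{tr}\{R^T(T-\Theta)\}$. Then $\langle\varphi\rangle$ equals $a^Th$ in the first case and $a^Tg$ in the second.

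The derivative of $\langle\varphi\rangle$ with respect to $T$ in a direction $U$ is
$$
\operatorname{tr}(U^T\bar R)+\operatorname{Cov}_\pi\{\varphi,\operatorname{tr}(U^T\Theta)\}.
$$
By the tower property, $\mathbb E\langle\varphi\rangle^2=\mathbb E[\langle\varphi\rangle\operatorname{tr}(R^TP_kE_k)]$, where $R$ is evaluated at the true $\omega$. Integrating by parts in $P_kE_k$ gives the expected derivative in the direction $U=R$. The derivative is linear in $U$, so conditioning on $\mathcal D$ replaces $R$ with $\bar R$. Thus
$$
\mathbb E\langle\varphi\rangle^2=\mathbb E\|\bar R\|_F^2+\mathbb E\operatorname{Cov}_\pi\{\varphi,\operatorname{tr}(\bar R^T\Theta)\}. \tag{B.4}
$$

In the first case,
$$
\varphi=\frac{a^TTb}{\sqrt q}-\frac{\eta(a^Tz)|b|^2}{q},\qquad \|\bar R\|_F^2=\frac{|\bar b|^2}q,\qquad \operatorname{tr}(\bar R^T\Theta)=\frac{\eta f}{q},
$$
where $f=(a^Tz)(\bar b^Tb)$. On $\mathcal G$ and $\mathcal C$ we have $|\nabla\varphi|\le C$. Everywhere, $|\nabla f|^2\le2(\bar b^Tb)^2+(a^Tz)^2|\bar b|^2$. Apply (B.2) to $\varphi$, to $\bar b^Tb$ and to $f$. Up to negligible terms, this gives
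$$
\operatorname{Var}_\pi\varphi\le C,\qquad \langle(\bar b^Tb)^2\rangle\le|\bar b|^4+2|\bar b|^2,\qquad (\operatorname{Var}_\pi f)^{1/2}\le C\{1+|\bar b|^2+\langle(a^Tz)^2\rangle\}.
$$
Since $\mathbb E\langle(a^Tz)^2\rangle=2$, equation (B.4) and the Cauchy–Schwarz inequality yield
$$
\mathbb E(a^Th)^2\le C(1+\mathbb E|\bar b|^2)/q. \tag{B.5}
$$

In the second case, $\varphi=z^TTa/\sqrt q-\eta|z|^2(a^Tb)/q$, $\|\bar R\|_F^2=|\bar z|^2/q$ and $f=(a^Tb)(\bar z^Tz)$. The same argument with $z$ and $b$ exchanged yields
$$
\mathbb E(a^Tg)^2\le C(1+\mathbb E|\bar z|^2)/q. \tag{B.6}
$$

Let $y_k=1+\mathbb E|\bar z_k|^2$ for $1\le k\le\ell$. Summing (B.6) over an orthonormal basis and using (B.3) gives $\mathbb E|\bar b_k|^2\le Cy_k$. Since $h_k$ lies in the range of $P_k$, inequality (B.5) becomes
$$
\mathbb E\,h_kh_k^T\preceq C\,(y_k/q_k)\,P_k. \tag{B.7}
$$

**The whole chain.** By (B.3),
$$
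\bar z_1=P_1u_0+\eta P_1(h_1+h_2),\qquad \bar z_k=\eta P_k(h_{k-1}+2h_k+h_{k+1})\quad(2\le k\le\ell).
$$
Neighboring indices have opposite parity. Hence (B.1) and (B.7) give $\mathbb E|h_k|^2\le Cy_k$ and $\mathbb E|P_kh_{k\pm1}|^2\le C(q_k/N)y_{k\pm1}$. With $y_0=y_{\ell+1}=0$, we obtain
$$
y_k\le1+Cq_11_{\{k=1\}}+C\eta^2\Big\{y_k+\frac{q_k}N(y_{k-1}+y_{k+1})\Big\}.
$$

Put $w_k=N\prod_{j\le k}(q_j/N)$ and $\rho=\max_{1\le k\le\ell}y_k/(1+w_k)$, which is finite. Because $q_k\le N$, we have $(q_k/N)y_{k\pm1}\le\rho(1+w_k)$. Since $w_1=q_1$, it follows that $\rho\le C+C\eta^2\rho$. For small $\eta$ this gives $\rho\le C$, and therefore
$$
\mathbb E|\bar z_\ell|^2\le C(1+w_\ell)\le C\Big\{1+n\Big(\frac{nd}{N^2}\Big)^K\Big\}=C\Big(1+\frac{\sqrt n}{\psi}\Big). \tag{B.8}
$$

### B.3 The last block

Write $z=z_\ell$, $b=b_\ell$ and $q=q_\ell\asymp n$. Given $\mathcal D$, the block $P_\ell D_\ell$ is standard Gaussian noise on its range, shifted by $\delta zb^T/\sqrt q$. Here $z$ follows the posterior, and $b$ is an independent standard Gaussian vector.

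On $\mathcal G$, replace $\pi$ by $\pi_{\mathcal C}$. This costs at most $\pi(\mathcal C^c)$ in total variation. The mean $m$ of $z$ under $\pi_{\mathcal C}$ differs negligibly from $\bar z_\ell$. By (B.8) and Markov's inequality, with probability at least $0.98$ the event $\mathcal G$ holds and
$$
|m|^2\le C(1+\sqrt n/\psi).
$$

Fix such a value of $\mathcal D$, and let $(z',b')$ be an independent copy of $(z,b)$. The chi-squared divergence of the Gaussian shift mixture from pure noise satisfies
$$
1+\chi^2=\mathbb E\exp\Big\{\frac{\delta^2(z^Tz')(b^Tb')}{q}\Big\}=\mathbb E\Big\{1-\frac{\delta^4(z^Tz')^2}{q^2}\Big\}^{-q/2}\le\mathbb E\exp\Big\{\frac{\delta^4(z^Tz')^2}q\Big\}.
$$
The last two steps hold for small $\delta$, because $|z^Tz'|\le Cq$ on $\mathcal C\times\mathcal C$.

On that convex set, $z^Tz'$ is $C\sqrt q$-Lipschitz and has mean $|m|^2$. The concentration inequality of Section B.1, applied to $\pi_{\mathcal C}\otimes\pi_{\mathcal C}$, shows that $z^Tz'-|m|^2$ is sub-Gaussian with variance proxy $Cq$. Therefore
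$$
1+\chi^2\le(1-C\delta^4)^{-1/2}\exp(2\delta^4|m|^4/q)\le\exp\{C\delta^4(1+\psi^{-2})\}.
$$

For $\delta^2=c_1\min(1,\psi)$, the exponent is at most $2Cc_1^2$. Choose $c_1$ so small that the conditional total variation distance is at most $0.01$. The excluded events have total probability at most $0.03$, and the truncation cost tends to zero. Hence the two laws of (7) are within $0.1$ in total variation for large $N$. ∎
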